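# Plant-Independent Reward Shaping for Infinite-Horizon Control Requirements in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards that force an optimal policy to settle in a goal region and remain there usually contain penalties that grow with the horizon or are tuned to the plant. We show that, for deterministic linear time-invariant plants, neither dependence is needed once a tolerance $\varepsilon$ is allowed. Take any feasible requirement described by shrinking convex subsets of the unit ball, and any Lipschitz base reward. We give a finite, concave, undiscounted correction that uses nothing about the plant except its order $n$. Under it, every bounded trajectory that is optimal, nearly optimal or locally optimal stays within $\varepsilon$ of the requirement forever. For a normalized base reward, the correction has size $(2n/\varepsilon)^{O(n)}$ within distance $4\varepsilon$ of the sets. For $n\ge7$ and small $\varepsilon$, size $(1/\varepsilon)^{\Omega(n)}$ is necessary for penalties that vanish on the goal region, even when the plant is known. We also show that minimizing the sum of $p$-th powers of the Euclidean state-input norm, with $p=O((n/\varepsilon)\ln(2n/\varepsilon))$, gives a static feedback within a factor $1+\varepsilon$ of the least achievable peak on every stabilizable plant of order $n$.

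**Index Terms.** Reward shaping, learning-based control, soft constraints, settling time, linear systems.

## I. Introduction

Control requirements are usually stated pointwise in time: a signal must respect a bound during the transient, enter a goal region by a deadline, and stay there. Reinforcement learning and optimal control instead maximize a sum over time. The two can conflict, because a brief violation may be repaid by a small benefit that lasts long enough. When the plant is unknown, so is the duration of that benefit, and it is unclear whether any finite penalty is large enough.

Much of the work on reward shaping concerns transformations that preserve optimal policies [2], or the terms a reward needs for learning to succeed [3]. De Lellis, Coraggio, Russo, Musolesi and di Bernardo [1] asked whether shaping can guarantee a settling time and a permanence time $k_{\rm p}$ without a model. For arbitrary deterministic dynamics, they add a correction to a bounded base reward so that every trajectory with high enough discounted return meets the requirements. The optimal policy then meets them too, provided some policy attains that return. Their correction is sparse, and its exit penalty grows like $\gamma^{-k_{\rm p}}$, where $\gamma$ is the discount factor. It reaches about $3.5\cdot10^{10}$ in their pendulum example and cannot cover $k_{\rm p}=\infty$. They leave non-sparse shaping as an open direction.

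Other guarantees use information about the plant. The failure penalty in [4] depends on how long failure can be postponed. Exact penalties for soft constraints depend on Lagrange multipliers or regularity constants of the given problem [5], [6]. Stability under discounting relies on quantitative stabilizability and detectability [7]. Funnel control needs no parameter values, but assumes a structure such as known relative degree and stable internal dynamics [8]. Worst-case analysis over classes of plants has recently been developed for finite-horizon quadratic costs [9].

The closest results in spirit are bounds that depend on an order alone. Boyd and Doyle [10] showed that the peak gain of a stable scalar filter of order $n$ is at most $2n+1$ times its energy gain. Shadrin [11] bounded the max-norm of the least-squares spline projector independently of the knots. Both concern linear operators and lose a constant factor. Pólya's classical approximation of a maximum by high powers [12] has a loss that tends to zero, but gives no rate that is uniform over plants and horizons.

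We prove such a uniform result for linear plants. Our contributions are the following.

1. We give one finite, concave correction that enforces a feasible, shrinking convex requirement to accuracy $\varepsilon$, for all time, on all linear plants of order $n$ (Theorem III.9). It needs no stabilizability, strict feasibility or bound on the system matrices.
2. The same theorem covers near-optimal trajectories, and the local optima created by a nonconcave base reward.
3. We obtain a static feedback with nearly optimal peak on every stabilizable plant of order $n$, from a single time-invariant reward (Corollary III.11).
4. We prove lower bounds (Theorem IV.1 and Proposition IV.2). For $n\ge7$ and small $\varepsilon\le1/n$, they show that the exponents in these results are optimal up to an absolute factor.

To our knowledge, no finite penalty was previously known to give such a guarantee uniformly over plants on an infinite horizon. Our class of plants is narrower than that of [1], and Remark IV.3 shows that the result fails for nonlinear plants.

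Section II states the problem. Section III proves the guarantees, and Section IV gives the worst-case examples. Section V concludes, and the Appendix proves three auxiliary lemmas.

## II. Problem statement

### A. Problem set-up

The plant is

$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=\tilde x_0, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $n,m\ge1$. The matrices $A$ and $B$ are arbitrary and unknown. A *trajectory* is a sequence $z=(z_k)_{k\ge0}$ of pairs $z_k=(x_k,u_k)$ that satisfies the dynamics. Unless stated otherwise, it starts from $\tilde x_0$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Any positive definite weighting of $(x,u)$ reduces to $|\cdot|$ by a change of coordinates and a preliminary feedback.

### B. Acceptable trajectories

**Definition II.1.** A *requirement* is a sequence of nonempty closed convex sets

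$$\{z:|z|\le1\}\supseteq\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots .$$

A trajectory is *$\varepsilon$-acceptable* if $\operatorname{dist}(z_k,\mathcal G_k)\le\varepsilon$ for all $k\ge0$. It is *acceptable* if this holds with $\varepsilon=0$. The requirement is *feasible* if an acceptable trajectory exists.

The unit ball only fixes the units. To prescribe a settling time $k_{\rm s}$, let $\mathcal G_k$ be an operating region for $k<k_{\rm s}$ and a goal region for $k\ge k_{\rm s}$. The first set limits overshoot and input, and the second limits the steady-state error. The permanence time is infinite. Unlike [1], we allow the trajectory to enter and leave the goal region before $k_{\rm s}$.

### C. Optimality over an infinite horizon

Let $r_k:\mathbb R^{n+m}\to\mathbb R$ be rewards that are Lipschitz on bounded sets, uniformly in $k$. The return $\sum_k r_k(z_k)$ may diverge, so we compare trajectories through differences.

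A *variation* is a trajectory $d$ with zero initial state and $\|d\|_1:=\sum_k|d_k|<\infty$. For a bounded trajectory $z$, the gain

$$\Gamma(z,d):=\sum_{k\ge0}\big[r_k(z_k+d_k)-r_k(z_k)\big] \tag{2}$$

converges absolutely.

**Definition II.2.** A bounded trajectory $z$ is *$\Delta$-optimal* if $\Gamma(z,d)\le\Delta$ for every variation $d$, and *optimal* if this holds with $\Delta=0$. It is *locally optimal* if, for each variation $d$, we have $\Gamma(z,td)\le0$ for all sufficiently small $t>0$.

In particular, a bounded trajectory whose return is finite and within $\Delta$ of the supremum is $\Delta$-optimal. The following is an infinite-permanence version of the problem posed in [1].

**Problem II.3.** Given a requirement, a base reward and a tolerance $\varepsilon$, find a finite correction, depending on the plant only through $n$, such that whenever the requirement is feasible:

(i) every nearly optimal trajectory is $\varepsilon$-acceptable;

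(ii) an optimal trajectory exists.

## III. Main results

Section III-A defines the reward. Section III-B shows that a plant of order $n$ has at most $n$ relevant time scales, and Section III-C uses this to turn bounds on averages into a bound at every instant. Section III-D solves Problem II.3, and Section III-E treats static feedback.

### A. Reward structure

Fix $\varepsilon\in(0,1]$ and $L,\Delta\ge0$.

**Assumption III.1 (Reward structure).** The reward is $r_k=r_k^{\rm b}+r_k^{\rm c}$, where each base reward $r_k^{\rm b}$ is $L$-Lipschitz and

$$r_k^{\rm c}(z)=1-\big(1+\operatorname{dist}(z,\mathcal G_k)\big)^p. \tag{3}$$

The base reward may be nonconcave, time-varying or discounted. The correction is undiscounted. It is concave, vanishes on $\mathcal G_k$, and has a nonzero gradient at every point outside $\mathcal G_k$.

**Assumption III.2 (Steepness).** The exponent $p\ge2$ is an integer satisfying

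$$(1+\varepsilon/2)^{p-1}\ \ge\ (1+L+2\Delta/\varepsilon)\,\big(2^{14}n^3p\big)^{10n}. \tag{4}$$

We have $\ln(1+\varepsilon/2)\ge\varepsilon/3$ and $10n\ln p\le\varepsilon p/6+10n\ln(60n/\varepsilon)$. Hence there is an absolute constant $C$ such that (4) holds whenever

$$p\ \ge\ \frac C\varepsilon\Big[n\ln\frac{2n}\varepsilon+\ln(1+L+\Delta)\Big]. \tag{5}$$

### B. Time scales of a linear plant

In this subsection and the next, fix real numbers $p\ge2$ and $\kappa\ge1$, and set

$$K:=\lceil2^{14}\kappa pn^3\rceil. \tag{6}$$

Fix also a trajectory $\bar z$ with $|\bar z_k|\le1$ for all $k$. For matrices $(\Theta_j)_{j\ge0}$ and a sequence $v$ indexed by $\mathbb Z$, write $(\Theta*v)_k=\sum_{j\ge0}\Theta_jv_{k-j}$.

The first lemma removes the sizes of $A$ and $B$ from the problem. It rests on the standard completion of squares in linear-quadratic control [13]. Its objects are used only in the analysis.

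**Lemma III.3 (Lossless representation).** There exist

- an integer $0\le n'\le n$ and matrices $a,b,c,\Theta_0$, where $a$ is $n'\times n'$ with spectral radius below $1$, $\|\Theta_0\|\le1$, and
$$a^{\mathsf T}a+c^{\mathsf T}c=I=aa^{\mathsf T}+bb^{\mathsf T}; \tag{7}$$
- a subspace $\mathcal V$ of the domain of $\Theta_0$;
- a real sequence $q_k=\sum_{i=n'+1}^n\mu_i^k\hat q_i$, with $|\mu_i|=1$ and $|\hat q_i|\le1$,

such that the following hold with $\Theta_j:=ca^{j-1}b$ for $j\ge1$.

(a) If $g:\mathbb Z\to\mathcal V$ has finite support contained in $\{k\ge0\}$, then $\Theta*g$ is a variation.

(b) Every bounded trajectory can be written as $z_k=q_k+(\Theta*v)_k$ for $k\ge0$. Here $v_k\in\mathcal V$ for $k\ge0$, the values $v_k$ for $k<0$ do not depend on $z$, and
$$\sup_{k\in\mathbb Z}|v_k|\le\Big(\sum_j\|\Theta_j\|\Big)\sup_{k\ge0}|z_k-q_k|.$$

The proofs of this lemma and the next two are in the Appendix.

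Write the eigenvalues of $a$ as $\lambda_i=|\lambda_i|\mu_i$, with $|\mu_i|=1$, for $i\le n'$. We use three notions.

- The *time constants* are $T_i:=1/(1-|\lambda_i|)\ge1$, for $i\le n'$.
- A *gap* is a pair $(R,S)$ of powers of $K$, with $K\le R\le S$, such that no time constant lies in $(R/K^2,K^3S)$. We allow $S=\infty$.
- An *almost period* is an integer $h\ge0$ with $|\mu_i^h-1|\le2\pi/K$ for all $i\le n$.

At the time scales inside a gap, every mode has either died out or hardly begun to decay. A shift by an almost period nearly preserves the modes of the second kind.

**Lemma III.4 (Impulse response).**

(a) $\sum_{j\ge0}\|\Theta_j\|\le3n$.

(b) If a nonnegative sequence $(\alpha_j)$ has average at most $E$ over every $S$ consecutive indices, then $\sum_{j>2S}\|\Theta_j\|\alpha_j\le4nE$.

(c) If $(R,S)$ is a gap, then $\sum_{2R/K<j\le4S}\|\Theta_j\|\le3n/K$.

(d) If $(R,S)$ is a gap with $S<\infty$ and $h\le S$ is an almost period, then $\sum_{j>2R/K}\|\Theta_{j+h}-\Theta_j\|\le16n/K$.

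Almost periods can be exponentially rare within a single gap. The next lemma, a multiscale form of Dirichlet's pigeonhole argument, shows that this cost is paid only once over all gaps.

**Lemma III.5 (Gaps and almost periods).** There are gaps $(R_j,S_j)$, $j=0,\dots,J$, with $J\le n$, $S_j<R_{j+1}$ and $S_J=\infty$. For each $j<J$ there is a nonempty set $H_j\subset[0,S_j)$ of almost periods, with at most four elements in any $3R_j$ consecutive integers. The numbers $D_j:=S_j/(R_j|H_j|)$ are at least $1$, and

$$R_0\prod_{j<J}\frac{R_{j+1}}{S_j}\le K^{7n},\qquad\prod_{j<J}D_j\le K^n. \tag{8}$$

We set $D_J:=1$.

### C. Bounding the peak

We work with a class of penalties that contains both (3) and powers of norms.

**Assumption III.6.** The functions $\Phi_k:\mathbb R^{n+m}\to\mathbb R$ are convex and $\kappa$-Lipschitz, and for all $k\ge0$ and all $\zeta$,

$$|\zeta|\le\Phi_k(\zeta)\le\Phi_{k+1}(\zeta),\qquad\Phi_k(\bar z_k)\le1.$$

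Call a bounded trajectory $z$ *$L$-critical* if, for every variation $d$ and all sufficiently small $t>0$,

$$\sum_{k\ge0}\big[\Phi_k(z_k+td_k)^p-\Phi_k(z_k)^p\big]\ge-Lt\|d\|_1. \tag{9}$$

For such a trajectory, put $\alpha_k:=\Phi_k(z_k)^{p-1}$ for $k\ge0$ and $\alpha_k:=0$ for $k<0$. Define

$$M:=\sup_{k\ge0}\Phi_k(z_k),\qquad E(R):=\sup_{l\ge0}\frac1R\sum_{k=l}^{l+R-1}\alpha_k,\qquad E(\infty):=0.$$

The peak $M$ is finite, since $\Phi_k(z_k)\le1+\kappa|z_k-\bar z_k|$. Windows containing negative indices also have average at most $E(R)$. Moreover,

$$E(1)=M^{p-1},\qquad E(R)\le(R'/R)\,E(R')\quad\text{for }R\le R'<\infty. \tag{10}$$

The ratio $R'/R$ is useless across a long range of scales. The next lemma replaces it, across a gap, by the factor $KD_j$. The proof splices a later and cheaper part of $z$ into its most expensive window. Cutoff comparisons of this type are familiar from regularity theory in the calculus of variations [14].

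**Lemma III.7 (Crossing a gap).** Let Assumption III.6 hold, and let $z$ be $L$-critical with $M\ge1$. If $j\le J$ and $E(R_j)\ge(M/2)^{p-1}$, then

$$E(R_j)\le KD_j\max\{E(S_j),\,1+L\}.$$

*Proof.* We drop the index $j$ from $R_j,S_j,D_j,H_j$. Let $v$ and $\bar v$ represent $z$ and $\bar z$ as in Lemma III.3(b). Since $|z_k|\le M$, $|\bar z_k|\le1$ and $|q_k|\le n$, Lemma III.4(a) gives

$$|v_k|,\ |\bar v_k|\le V:=6n^2M\qquad(k\in\mathbb Z).$$

*Step 1: the window.* Choose an interval $I$ of $R$ nonnegative integers on which $\alpha$ has average at least $E(R)/2$. Put

$$\chi_k:=\max\{0,\,1-\operatorname{dist}(k,I)/R\},\qquad k\in\mathbb Z.$$

This cutoff is $1/R$-Lipschitz, and its support is an interval of at most $3R$ integers. Jensen's inequality on $I$ and the hypothesis on $E(R)$ give

$$\sum_{k\ge0}\chi_k\Phi_k(z_k)^p\ge R\Big(\frac{E(R)}2\Big)^{p/(p-1)}\ge\frac{RM\,E(R)}8. \tag{11}$$

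*Step 2: the comparison sequence.* We distinguish two cases.

*Case 1: $S=\infty$, or the support of $\chi$ contains a negative integer.* Put $\tilde z:=\bar z$ and $g:=\bar v-v$. Then $g_k=0$ for $k<0$, and $\sum_{k\ge0}\chi_k\Phi_k(\tilde z_k)^p\le3R$.

*Case 2: otherwise.* The translates of the support of $\chi$ by the elements of $H$ lie in an interval of $4S$ integers, and cover each point at most four times. Hence some $h\in H$ satisfies

$$\sum_k\chi_k\alpha_{k+h}\le16S\,E(S)/|H|=16DR\,E(S).$$

Put $\tilde z_k:=z_{k+h}$ and $g_k:=v_{k+h}-v_k$. Since $\Phi_k\le\Phi_{k+h}$, we have $\Phi_k(\tilde z_k)^p\le M\alpha_{k+h}$.

In both cases, therefore,

$$\sum_{k\ge0}\chi_k\Phi_k(\tilde z_k)^p\le RM\big[3+16D\,E(S)\big]. \tag{12}$$

Also $|g_k|\le2V$, and $\chi g$ is $\mathcal V$-valued with finite support in $\{k\ge0\}$. Thus $d:=\Theta*(\chi g)$ is a variation, and

$$\|d\|_1\le18nVR. \tag{13}$$

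*Step 3: the splicing error.* Split $\Theta=\Theta^{\rm f}+\Theta^{\rm s}$, where $\Theta^{\rm f}$ keeps the terms with index at most $i_0:=2R/K$. We claim that, for $k\ge0$ in the support of $\chi$,

$$\big|(\Theta^{\rm f}*g)_k-(\tilde z_k-z_k)\big|\le21nV/K. \tag{14}$$

In Case 1, $(\Theta*g)_k=\tilde z_k-z_k$, and $(\Theta^{\rm s}*g)_k$ involves only the $\Theta_i$ with $i_0<i\le k$. Either $S=\infty$ or $k<3R$, so Lemma III.4(c) bounds this term by $6nV/K$.

In Case 2, $(\Theta*g)_k$ differs from $\tilde z_k-z_k$ by $q_{k+h}-q_k$, whose norm is at most $2\pi n/K\le2nV/K$. Furthermore,

$$(\Theta^{\rm s}*g)_k=\sum_{i_0<i\le i_0+h}\Theta_iv_{k+h-i}+\sum_{i>i_0}(\Theta_{i+h}-\Theta_i)v_{k-i}.$$

By Lemma III.4(c) and (d), this has norm at most $19nV/K$. So (14) holds in both cases.

Next, the Lipschitz bound on $\chi$ gives

$$\big|(\Theta^{\rm f}*(\chi g))_k-\chi_k(\Theta^{\rm f}*g)_k\big|\le3n\cdot\frac{i_0}R\cdot2V=\frac{12nV}K.$$

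The left side vanishes outside an interval $I'$ of $4R$ integers that contains the support of $\chi$. Consequently, for $k\ge0$,

$$d_k=\chi_k(\tilde z_k-z_k)+\eta_k,\qquad|\eta_k|\le\frac{33nV}K\mathbf 1_{I'}(k)+2V\sum_{i>i_0}\|\Theta_i\|\chi_{k-i}.$$

We now bound $\sum_k\alpha_k|\eta_k|$ in three parts.

- The term supported on $I'$ contributes at most $132nVR\,E(R)/K$.
- For $i_0<i\le2S$, use $\sum_k\alpha_k\chi_{k-i}\le3R\,E(R)$ and Lemma III.4(c). These terms contribute at most $18nVR\,E(R)/K$.
- For $i>2S$, apply Lemma III.4(b) to the sequence $(\alpha_{l+i})_i$, for each $l$ in the support of $\chi$. These terms contribute at most $24nVR\,E(S)$, and are absent if $S=\infty$.

Substituting $V=6n^2M$, we get

$$\sum_{k\ge0}\alpha_k|\eta_k|\le n^3RM\Big[\frac{900}KE(R)+144\,E(S)\Big]. \tag{15}$$

*Step 4: criticality.* For $0<t\le1$, convexity and the Lipschitz bound give

$$\Phi_k(z_k+td_k)\le\Phi_k(z_k)+t\big[\chi_k(\Phi_k(\tilde z_k)-\Phi_k(z_k))+\kappa|\eta_k|\big].$$

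Insert this in (9), divide by $t$ and let $t\downarrow0$. The bracket is absolutely summable in $k$, so dominated convergence applies. Convexity of the $p$-th power gives

$$p\alpha_k\big(\Phi_k(\tilde z_k)-\Phi_k(z_k)\big)\le\Phi_k(\tilde z_k)^p-\Phi_k(z_k)^p,$$

and we obtain

$$\sum_{k\ge0}\chi_k\Phi_k(z_k)^p\le\sum_{k\ge0}\chi_k\Phi_k(\tilde z_k)^p+\kappa p\sum_{k\ge0}\alpha_k|\eta_k|+L\|d\|_1.$$

Now use (11), (12), (13) and (15), and divide by $RM$:

$$\frac{E(R)}8\le3+16D\,E(S)+\frac{900\kappa pn^3}KE(R)+144\kappa pn^3E(S)+108n^3L.$$

By (6), the coefficient of $E(R)$ on the right is below $1/16$. Hence

$$E(R)\le16\,(3+16+144+108)\,\kappa pn^3D\max\{E(S),1+L\}.$$

The numerical factor is $4336<2^{14}$, which proves the lemma. ∎

**Proposition III.8 (Uniform peak bound).** Let Assumption III.6 hold, and suppose $K^{10n}\le2^{p-1}$. Then every $L$-critical trajectory satisfies

$$\sup_{k\ge0}\Phi_k(z_k)^{p-1}\le(1+L)K^{10n}.$$

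*Proof.* Put $W:=K^{10n}$ and suppose that $M^{p-1}>(1+L)W$. Then $M>1$. Consider the chain of scales

$$1\to R_0\to S_0\to R_1\to\cdots\to R_J\to S_J=\infty,$$

and attach to its arrows the factors $R_0,\ KD_0,\ R_1/S_0,\ \dots,\ KD_J$. Each factor is at least $1$. By (8), their product is at most $K^{7n}K^{n+1}K^n\le W$.

We show by induction that, at each scale in the chain, $E$ is at least $M^{p-1}$ divided by the product of the preceding factors. This holds at scale $1$, and (10) preserves it along every arrow ending at some $R_j$.

Suppose it holds at $R_j$. Then

$$\frac{E(R_j)}{KD_j}\ge\frac{M^{p-1}}W>1+L,\qquad E(R_j)\ge\frac{M^{p-1}}W\ge(M/2)^{p-1}.$$

Lemma III.7 therefore gives $E(S_j)\ge E(R_j)/(KD_j)$, which completes the induction. At the last scale we get $E(\infty)>0$, a contradiction. ∎

### D. Guaranteeing acceptable trajectories

We can now solve Problem II.3.

**Theorem III.9.** Let Assumptions III.1 and III.2 hold. For every plant (1) of order $n$, and every initial state from which the requirement is feasible:

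(i) every bounded trajectory that is $\Delta$-optimal or locally optimal is $\varepsilon$-acceptable;

(ii) a bounded optimal trajectory exists.

*Proof.* Let $\bar z$ be acceptable, and put $\Phi_k:=1+\operatorname{dist}(\cdot,\mathcal G_k)$. By Definition II.1, Assumption III.6 holds with $\kappa=1$. Thus $K=2^{14}n^3p$, and (4) implies $K^{10n}\le2^{p-1}$. Put $L':=L+2\Delta/\varepsilon$. By Proposition III.8 and (4), every $L'$-critical trajectory is $\varepsilon/2$-acceptable.

(i) A variation $d$ changes the base return by at most $L\|d\|_1$. Hence a locally optimal trajectory is $L$-critical, and so it is $\varepsilon/2$-acceptable.

Now let $z$ be $\Delta$-optimal. We use Ekeland's principle [15] in the following form. Let $F$ be continuous on a Banach space, with $\sup F\le F(0)+\Delta$, and let $\delta>0$. Then there is a point $d^\circ$ with $\|d^\circ\|\le\delta$ such that $F(d^\circ+d)\le F(d^\circ)+(\Delta/\delta)\|d\|$ for all $d$.

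The variations form a closed subspace of $\ell^1$, on which $F:=\Gamma(z,\cdot)$ is continuous. Take $\delta=\varepsilon/2$ and put $z^\circ:=z+d^\circ$. Then $\Gamma(z^\circ,d)\le(2\Delta/\varepsilon)\|d\|_1$ for every variation $d$, so $z^\circ$ is $L'$-critical and hence $\varepsilon/2$-acceptable. Since $|z_k-z_k^\circ|\le\varepsilon/2$, the trajectory $z$ is $\varepsilon$-acceptable.

(ii) Replace $r_k^{\rm b}$ by $0$ for $k\ge N$. The resulting return is finite at $\bar z$. Because $p\ge2$, it is bounded above and its superlevel sets are bounded in $\ell^\infty$. By Fatou's lemma, it is upper semicontinuous under pointwise convergence. It therefore has a bounded maximizer $z^N$.

The truncated base reward is still $L$-Lipschitz, so (i) gives $|z_k^N|\le2$ for all $k$ and $N$. A subsequence of $(z^N)$ converges pointwise to a bounded trajectory $z$. For a fixed variation $d$, the gain at $z^N$ under the truncated reward is nonpositive. Its $k$-th term is bounded in absolute value by a constant times $|d_k|$, uniformly in $N$. Dominated convergence gives $\Gamma(z,d)\le0$. ∎

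The design procedure is as follows.

> **Algorithm 1: Plant-independent reward shaping**
>
> **Input:** a requirement $(\mathcal G_k)$, an $L$-Lipschitz base reward, a bound $n$ on the order of the plant, a tolerance $\varepsilon$ and an optimization error $\Delta$.
>
> 1. Take the least integer $p\ge2$ that satisfies (4).
> 2. Build $r_k^{\rm c}$ from (3).
>
> **Output:** $r_k=r_k^{\rm b}+r_k^{\rm c}$.

**Remark III.10 (Using the theorem).**

- *Exact satisfaction.* If the desired sets can be respected with a margin $\varepsilon$, apply Algorithm 1 to the sets shrunk by that margin. The desired sets are then respected exactly.
- *No loss of base reward.* The correction is nonpositive and vanishes on acceptable trajectories. When the returns are finite, a maximizer of the shaped return thus earns at least as much base reward as any acceptable trajectory.
- *Tracking.* Stabilizability is not assumed. Constant or sinusoidal references and disturbances are covered by appending their generator to the state, which increases $n$.

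### E. Static feedback with nearly optimal peak

The reward (3) depends on time whenever $\mathcal G_k$ does. Constant and exponentially shrinking envelopes can be enforced by a time-invariant reward and a static feedback. For the latter we use the exponential weighting of Anderson and Moore [13].

**Corollary III.11.** Let $\Phi$ be a norm with $|\zeta|\le\Phi(\zeta)\le\kappa|\zeta|$, and let $\varepsilon,\rho\in(0,1]$. Let $p\ge2$ satisfy $(1+\varepsilon)^{p-1}\ge K^{10n}$, with $K$ as in (6). Suppose $(A/\rho,B/\rho)$ is stabilizable, and put $\gamma:=\rho^{-p}\ge1$.

Then one static feedback maximizes $-\sum_k\gamma^k\Phi(z_k)^p$ from all initial states, and every maximizing trajectory $z^\star$ satisfies

$$\sup_k\rho^{-k}\Phi(z_k^\star)\le(1+\varepsilon)\,\inf_z\,\sup_k\rho^{-k}\Phi(z_k). \tag{16}$$

The infimum is over all trajectories with the same initial state. An exponent $p=O((n/\varepsilon)\ln(2\kappa n/\varepsilon))$ suffices.

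*Proof.* The sequence $\rho^{-k}z_k$ is a trajectory of $(A/\rho,B/\rho)$, so we may assume $\rho=1$. The optimal cost is a nonnegative convex function of the initial state. It is finite by stabilizability, and hence continuous. The minimum in Bellman's equation is attained because $\Phi$ is coercive. Summing that equation along the closed loop shows that any choice of minimizers is an optimal static feedback.

For $\tilde x_0=0$, both sides of (16) vanish. Otherwise, take a competing trajectory $\bar z$ with finite peak. By homogeneity, we may scale so that $\sup_k\Phi(\bar z_k)=1$. The trajectory $z^\star$ has finite minimal cost, so it is bounded and $0$-critical. Proposition III.8 with $\Phi_k=\Phi$ gives $\sup_k\Phi(z_k^\star)\le1+\varepsilon$. The estimate of $p$ is obtained as in (5). ∎

## IV. Worst-case examples

Since the guarantees range over all plants, we test their sharpness analytically, on two families of examples.

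### A. Oscillators and a slow integrator

The first example shows that large penalties cannot be avoided by changing their shape or by knowing the plant.

**Theorem IV.1.** Let $n\ge3$, $\ell:=\lfloor(n-1)/2\rfloor$ and $0<\varepsilon\le1/5$. There are a single-input plant of order at most $n$, an initial state, a feasible constant requirement $\mathcal G$ and a time-invariant $1$-Lipschitz base reward with the following property.

Let the correction be $-\psi$, where $\psi\ge0$ vanishes on $\mathcal G$ and is bounded on bounded sets. If

$$\Psi:=\sup\{\psi(z):\operatorname{dist}(z,\mathcal G)\le4\varepsilon\}<\varepsilon\,(18\varepsilon)^{-\ell/2},$$

then every $\varepsilon$-acceptable trajectory admits finitely supported variations of arbitrarily large gain.

*Proof.* *Plant.* The state is $(\zeta_1,\dots,\zeta_\ell,y)\in\mathbb C^\ell\times\mathbb R$. Each $\zeta_i$ starts at $1/(2\sqrt\ell)$ and rotates by an angle $\omega_i$ at every step, where $\omega_1,\dots,\omega_\ell,2\pi$ are rationally independent. The last coordinate obeys $y_{k+1}=y_k+\tau u_k$, with $y_0=0$. The linear functional $s:=\ell^{-1/2}\sum_i\operatorname{Re}\zeta_i$ takes the values

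$$s_k=\frac1{2\ell}\sum_i\cos(k\omega_i).$$

The rotation of the torus is minimal. Hence there is a $T$ such that any $T$ consecutive times include one with $s_k\ge1/2-\varepsilon$. We take $\tau:=\varepsilon/(4T)$.

*Requirement and reward.* Let $\mathcal G:=\{z:|z|\le1,\ y+s\le1/2\}$ and $r^{\rm b}:=y$. The zero input gives an acceptable trajectory.

*Reward of $\varepsilon$-acceptable trajectories.* Such a trajectory has $|u_k|\le2$ and $y_k+s_k\le1/2+\sqrt2\,\varepsilon$. Comparing time $k$ with the next time at which $s\ge1/2-\varepsilon$ gives

$$y_k\le(1+\sqrt2)\varepsilon+2\tau T\le3\varepsilon.$$

So it earns at most $3\varepsilon$ per step.

*An improvement.* Change $u_0$ so that $y_1=4\varepsilon$, use zero input for $1\le k<N$, and choose $u_N$ so as to rejoin the given trajectory. The steps $0$ and $N$ change the return by an amount bounded independently of $N$. At the steps in between, the new trajectory is within $4\varepsilon$ of $\mathcal G$. It lies in $\mathcal G$ unless $\sum_i(1-\cos k\omega_i)<8\varepsilon\ell$.

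Let $t_1,\dots,t_\ell$ be independent and uniform on $[-1,1]$, and recall that $1-\cos\pi t\ge2t^2$ there. By Weyl's equidistribution theorem and Markov's inequality, the exceptional times have upper density at most

$$\Pr\Big[\sum_it_i^2\le4\varepsilon\ell\Big]\le e^{\ell/2}\big(\mathbb E\,e^{-t_1^2/(8\varepsilon)}\big)^\ell\le(2\pi e\varepsilon)^{\ell/2}\le(18\varepsilon)^{\ell/2}.$$

The gain is thus at least $N[\varepsilon-(18\varepsilon)^{\ell/2}\Psi]-o(N)$, which tends to infinity. ∎

For $L,\Delta\le1$, Algorithm 1 gives $\Psi\le(1+4\varepsilon)^p=(2n/\varepsilon)^{O(n)}$. For $n\ge7$ and $\varepsilon$ below an absolute constant, Theorem IV.1 requires $\Psi\ge(1/\varepsilon)^{\Omega(n)}$. If also $\varepsilon\le1/n$, the least size that suffices in the worst case is therefore

$$\Psi=\exp\big(\Theta(n\ln(1/\varepsilon))\big).$$

### B. Unstable modes with separated time constants

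The second example uses a controllable plant and no base reward. It shows that each time scale can cost a factor of order $1/\varepsilon$.

**Proposition IV.2.** Let $n\ge2$, $p\ge2$ and $\varepsilon\in(0,1]$. Suppose (16), with $\Phi=|\cdot|$ and $\rho=1$, holds for all controllable single-input plants of order $n$ and all initial states. Then

$$p\ge1+\frac{(n-1)\ln(2/\varepsilon)}{\ln(1+\varepsilon)}.$$

*Proof.* Suppose not, and put $\beta:=\varepsilon/2$. Then

$$\theta:=\max\Big\{\frac{1-\beta}{1+\beta},\ \beta^{(n-1)/(p-1)}\Big\}<\frac1{1+\varepsilon}.$$

*An optimal input.* Let $Y_i:=(-\beta)^{i-1}$ for $i\le n$, and $Y_{n+1}:=0$. For small $\tau>0$, put $\sigma_i:=1-\tau^i$ and define

$$y_k:=\sum_{i=1}^n(Y_i-Y_{i+1})\sigma_i^k,\qquad u_k^\star:=\varphi(y_k),\qquad m_i(u):=\tau^i\sum_{k\ge0}\sigma_i^ku_k,$$

where $\varphi(y):=\operatorname{sign}(y)|y|^{1/(p-1)}$. Note that $u_0^\star=1$. The gradient of $\sum_k|u_k|^p$ at $u^\star$ is $py$, a linear combination of the functionals $m_i$. By strict convexity, $u^\star$ is the unique sequence of least $\ell^p$ norm with the moments $m_i(u^\star)$.

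*An input with a lower peak.* Let $\tau\to0$. For $s>0$ and $k=\lfloor s/\tau^i\rfloor$, we have $y_k\to Y_{i+1}+(Y_i-Y_{i+1})e^{-s}$. By dominated convergence, $m_i(u^\star)$ tends to the mean of $\varphi$ over the interval between $Y_{i+1}$ and $Y_i$. This mean has modulus at most $\theta$. For $i<n$ the reason is that $\varphi$ is odd and bounded by $1$ on that interval. For $i=n$ it is that $|Y_n|=\beta^{n-1}$.

The indicator of $\{k:\tau^{1/2-j}\le k<\tau^{-1/2-j}\}$ has $i$-th moment tending to $1$ if $i=j$, and to $0$ otherwise. So, for small $\tau$, some linear combination $\bar u$ of these $n$ indicators has the same moments as $u^\star$ and satisfies $\sup_k|\bar u_k|<1/(1+\varepsilon)$. Fix such a $\tau$.

*Plant.* For $\delta>0$, consider the controllable plant

$$x_{k+1,i}=\sigma_i^{-1}(x_{k,i}-\delta\tau^iu_k),\qquad x_{0,i}=\delta\,m_i(u^\star).$$

A bounded input gives a bounded state exactly when it has the moments of $u^\star$. In that case $x_{k,i}=\delta\tau^i\sum_{j\ge0}\sigma_i^ju_{k+j}$. Each state coordinate then has $\ell^p$ and $\ell^\infty$ norms at most $\delta$ times those of $u$.

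The optimal input $u^\delta$ therefore has the moments of $u^\star$, and $\limsup_{\delta\to0}\|u^\delta\|_p\le\|u^\star\|_p$. By weak compactness and uniqueness, $u^\delta\to u^\star$ weakly, so $u_0^\delta\to1$. Meanwhile, the peak of the trajectory driven by $\bar u$ tends to $\sup_k|\bar u_k|<1/(1+\varepsilon)$. This contradicts (16) for small $\delta$. ∎

**Remark IV.3 (Linearity and shrinking sets are needed).** No exponent $p$ works uniformly if either hypothesis is dropped.

- Consider the nonlinear plant $x_{k+1}=(1-\tau)x_k+\max\{u_k-2,0\}$, with $x_0=0$ and small $\tau>0$. Let $r^{\rm b}=x$, and let every $\mathcal G_k$ be the unit ball. Each $1$-acceptable trajectory has $x\equiv0$ and return at most $0$. The input $(3,0,0,\dots)$ earns $1/\tau+1-3^p$, which is unbounded as $\tau\to0$.
- Consider $x_{k+1}=x_k+u_k/N$, with $x_0=1/2$ and $r^{\rm b}=-|x-1/2|$. Let $\mathcal G_k$ be the unit ball, with the extra constraint $x\le0$ at time $N$ only. This is feasible. Each $1/4$-acceptable trajectory has $x\le3/8$ for at least $N/16$ steps, so its return is at most $-N/128$. The zero input earns $1-(3/2)^p$ for every $N$.

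## V. Conclusions

For linear plants, knowing the order is enough to design a finite, dense reward that enforces a feasible shrinking convex requirement, to any prescribed accuracy, for all time. Its steepness does not depend on the settling time or on the time constants of the plant. The price is a penalty exponential in the order, and Theorem IV.1 shows that this is unavoidable for penalties that vanish on the goal region.

The results concern deterministic plants and an undiscounted, infinite-horizon correction. They describe optimal and nearly optimal trajectories, and do not bound the time a learning algorithm needs to find them. The constants in (4) have not been optimized and are too conservative for direct tuning. Open questions include whether the term $n\ln n$ in (5) can be removed, and which classes of nonlinear plants admit a similar guarantee.

## Appendix

### Proof of Lemma III.3

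*Reduction to a stabilizable plant.* Let $\mathcal X$ be the sum of the reachable subspace and the stable subspace of $A$, and let $n':=\dim\mathcal X$. This subspace is $A$-invariant and contains the range of $B$. The plant restricted to it is stabilizable.

On $\mathbb R^n/\mathcal X$, the state evolves independently of the input, under a map whose eigenvalues have modulus at least $1$. The class of $\bar x_k$ is bounded, so it equals $\sum_\mu\mu^k\pi_\mu$ for some vectors $\pi_\mu$. Here $\mu$ ranges over the distinct eigenvalues of modulus $1$ of that map, of which there are at most $n-n'$.

Along a common subsequence of values of $N$, define

$$\hat q_\mu=(\hat x_\mu,\hat u_\mu):=\lim\frac1N\sum_{k<N}\mu^{-k}\bar z_k.$$

Then $|\hat q_\mu|\le1$, $A\hat x_\mu+B\hat u_\mu=\mu\hat x_\mu$, and the class of $\hat x_\mu$ is $\pi_\mu$. Thus $q_k:=\sum_\mu\mu^k\hat q_\mu$ satisfies the dynamics, and it is real by conjugate symmetry. Pad this sum with zero terms so that it has $n-n'$ terms. For every trajectory $z$ from $\tilde x_0$, the difference $w:=z-q$ is a trajectory of the restricted plant, and its initial state does not depend on $z$.

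*Completion of squares.* Use orthonormal coordinates on $\mathcal X$, and keep the names $A,B$ for the restricted matrices. The stabilizing solution $P\succ0$ of the Riccati equation with unit weights gives a gain $F$ such that $A+BF$ has spectral radius below $1$ and

$$|P^{1/2}(Ax+Bu)|^2+|x|^2+|u|^2=|P^{1/2}x|^2+|(I+B^{\mathsf T}PB)^{1/2}(u-Fx)|^2.$$

Along $w_k=(x_k,u_k)$, put $\xi_k:=P^{1/2}x_k$ and $v_k:=(I+B^{\mathsf T}PB)^{1/2}(u_k-Fx_k)$. The identity says that the linear map $(\xi_k,v_k)\mapsto(\xi_{k+1},w_k)$ is an isometry. Add $n'$ fictitious coordinates to $v$, and complete this isometry to an orthogonal matrix $U$:

$$\begin{pmatrix}\xi_{k+1}\\w_k\end{pmatrix}=U\begin{pmatrix}\xi_k\\v_k\end{pmatrix},\qquad U=\begin{pmatrix}a&b\\c&\Theta_0\end{pmatrix}. \tag{17}$$

The block $a$ is similar to $A+BF$, and orthogonality gives (7) and $\|\Theta_0\|\le1$. Let $\mathcal V$ be the subspace on which the fictitious coordinates vanish. Inputs in $\mathcal V$ produce true trajectories of the plant, and $\Theta_j$ decays exponentially. This proves (a).

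For (b), let $z$ be bounded. For $k<0$, set $w_k:=0$ and define $(\xi_k,v_k):=U^{\mathsf T}(\xi_{k+1},0)$ recursively. These values depend only on $\xi_0$. Now (17) holds on all of $\mathbb Z$, and $\xi$ and $v$ are bounded. Iterating (17) and its inverse, and using $a^j\to0$, gives

$$w_k=\sum_{j\ge0}\Theta_jv_{k-j},\qquad v_k=\sum_{j\ge0}\Theta_j^{\mathsf T}w_{k+j}.$$

The first formula is the representation, and the second gives the bound on $v$. ∎

### Proof of Lemma III.4

By (7) and telescoping, for every matrix $X$ and all integers $0\le r\le s$,

$$\sum_{i=r}^{s-1}\|ca^iX\|_F^2=\|a^rX\|_F^2-\|a^sX\|_F^2,\qquad\sum_{i\ge0}\|a^ib\|_F^2\le n. \tag{18}$$

Write $\Theta_j=(ca^i)(a^{i'}b)$, with $i=\lfloor(j-1)/2\rfloor$ and $i'=j-1-i$. Likewise, $\Theta_{j+h}-\Theta_j=ca^i(a^h-I)\cdot a^{i'}b$. Each value of $i$, and each value of $i'$, occurs at most twice. The Cauchy–Schwarz inequality and (18) give

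$$\sum_{2r<j\le2s}\|\Theta_j\|\le2\sqrt n\,\big(\|a^r\|_F^2-\|a^s\|_F^2\big)^{1/2}, \tag{19}$$

$$\sum_{j>2r}\|\Theta_{j+h}-\Theta_j\|\le2\sqrt n\,\|a^r(a^h-I)\|_F. \tag{20}$$

(a) Take $r=0$ and $s\to\infty$ in (19), and add $\|\Theta_0\|\le1$. The total is at most $2n+1\le3n$. This is the bound of Boyd and Doyle [10] in the present setting.

(b) For $l\ge0$, define

$$c_l^2:=\sum_{lS\le i<(l+1)S}\|ca^i\|_F^2,\qquad b_l^2:=\sum_{(l+1)S\le i<(l+4)S}\|a^ib\|_F^2.$$

Let $(2l+2)S<j\le(2l+4)S$. Summing $\|\Theta_j\|\le\|ca^i\|_F\|a^{j-1-i}b\|_F$ over $lS\le i<(l+1)S$ gives $S\|\Theta_j\|\le c_lb_l$. The $\alpha_j$ in this block sum to at most $2SE$. By (18), $\sum_lc_l^2\le n$ and $\sum_lb_l^2\le3n$. The total is therefore at most $2E\sum_lc_lb_l\le2\sqrt3\,nE\le4nE$.

(c) Put $r:=R/K$ and $s:=2S$. By the definition of a gap, each eigenvalue is either *fast*, with $T_i\le r/K$, or *slow*, with $T_i\ge K^2s$. If $S=\infty$, all are fast. Choose a complex orthonormal basis $(f_i)$ in which $a$ is upper triangular, with the fast eigenvalues first. The fast vectors span an invariant subspace. Let $a_{\rm f}$ be the restriction of $a$ to it, and recall that $\|a\|\le1$ by (7).

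We first bound the powers of $a_{\rm f}$, by an estimate of the type studied in [16]. If a fast eigenvalue exists, then $r\ge K$, so $t:=\lfloor r/n\rfloor\ge r/(2n)$. The diagonal entries of $a_{\rm f}^t$ have modulus at most

$$\theta:=e^{-K/(2n)}\le e^{-\sqrt K}\le K^{-2}.$$

The strictly upper triangular part $Z$ of $a_{\rm f}^t$ satisfies $Z^n=0$, $\|a_{\rm f}^t-Z\|\le\theta$ and $\|Z\|\le1+\theta$. Hence

$$\|a_{\rm f}^r\|\le\|(a_{\rm f}^t)^n-Z^n\|\le n\theta(1+\theta)^{n-1}\le1/K. \tag{21}$$

For a slow index $i$, the $i$-th coordinate of $a^kf_i$ is $\lambda_i^k$, and $|a^kf_i|\le1$. Thus

$$|a^rf_i|^2-|a^sf_i|^2\le1-|\lambda_i|^{2s}\le2s/T_i\le2/K^2.$$

Together with (21), this gives $\|a^r\|_F^2-\|a^s\|_F^2\le2n/K^2$, where $a^s:=0$ if $s=\infty$. Now (19) gives the bound $2\sqrt2\,n/K\le3n/K$.

(d) We keep the notation of (c). For a slow index and $h\le S$,

$$|a^hf_i-\mu_i^hf_i|^2\le2\big(1-|\lambda_i|^h\big)\le2/K^2.$$

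If $h$ is an almost period, it follows that $|a^r(a^h-I)f_i|\le(\sqrt2+2\pi)/K\le8/K$. For a fast index, (21) bounds the same quantity by $2/K$. Therefore $\|a^r(a^h-I)\|_F\le8\sqrt n/K$, and (20) completes the proof. ∎

### Proof of Lemma III.5

Call an integer $l\ge1$ *regular* if no time constant lies in $(K^{l-2},K^{l+3})$. Each time constant excludes at most five consecutive integers. The regular integers therefore form maximal runs $[l_j,l_j']$, $j=0,\dots,J$, with $J\le n$ and $l_J'=\infty$. The pairs $(R_j,S_j):=(K^{l_j},K^{l_j'})$ are gaps. Since at most $5n$ integers are excluded,

$$l_0+\sum_{j<J}(l_{j+1}-l_j')\le1+J+5n\le7n.$$

This is the first bound in (8).

Divide the unit circle into $K$ equal half-open arcs. Color each integer $k$ by the list of arcs containing $\mu_1^k,\dots,\mu_n^k$. There are at most $K^n$ colors, and the nonnegative difference of two integers of the same color is an almost period. Choose a color class $\mathcal C\subset[0,R_J)$ with $|\mathcal C|\ge R_J/K^n$.

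By an *$R$-block* we mean an interval $[iR,(i+1)R)$ with $i$ an integer. For $j<J$, let $\nu_j$ be the largest number of $R_j$-blocks that meet $\mathcal C$ and lie inside a single $S_j$-block. Then $1\le\nu_j\le S_j/R_j$. Counting the elements of $\mathcal C$ through the nested partitions into blocks gives

$$\frac{R_J}{K^n}\le|\mathcal C|\le R_0\prod_{j<J}\nu_j\frac{R_{j+1}}{S_j}=R_J\prod_{j<J}\frac{\nu_jR_j}{S_j}. \tag{22}$$

In an $S_j$-block that attains $\nu_j$, pick one element of $\mathcal C$ from each of these $\nu_j$ blocks. Subtract the smallest chosen element from all of them, and call the resulting set $H_j$. It consists of $\nu_j$ almost periods in $[0,S_j)$. Any $3R_j$ consecutive integers meet at most four $R_j$-blocks, so any such interval contains at most four elements of $H_j$. Finally, $D_j=S_j/(R_j\nu_j)\ge1$, and (22) is the second bound in (8). ∎
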